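\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\Tb}{T_{\mathrm{bal}}}

\begin{document}
\title{A One-Swap Proof that Balanced Replication Is Optimal for Exchangeable Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master node can protect a job from slow workers by splitting it into batches and running each batch on several workers. Behrouzi-Far and Soljanin used stochastic Schur convexity to show that, for non-overlapping batches and a class of i.i.d.\ service times, the average job compute time is smallest when all batches get equally many workers. We prove this by a coupling that swaps two groups of workers. The proof computes no distribution function and uses no convexity, majorization or independence. It gives optimality in the usual stochastic order for all exchangeable service times, whether or not the number of batches divides the number of workers. For i.i.d.\ service times, we then combine the result with a known argument based on H\"older's inequality to show that overlapping batches of the same size cannot do better.
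\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{distributed} job is finished only when its last part is, so a few slow workers, or \emph{stragglers}, can determine its latency \cite{dean}. Replication limits their effect. Each batch of tasks runs on several workers, and the master keeps the first result it receives. With a fixed budget of workers, the master has to decide how many of them each batch gets.

Behrouzi-Far and Soljanin \cite{bs20,bs18} showed that an equal split minimizes the average job compute time. Their main theorem \cite[Thm.~1]{bs20} states this for exponential service times. It is derived from a general comparison for stochastically decreasing and convex batch compute times \cite[Lemmas~1 and~2]{bs20}, which also yields the shifted-exponential and Pareto cases \cite[Cor.~1, Thm.~2]{bs20}. The key step is taken from the theory of stochastic Schur convexity of Liyanage and Shanthikumar \cite{ls}.

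With minimum and maximum interchanged, the question is the classical one of allocating active spares in a series system; see \cite{eps,ss,bep,mdg}, and \cite{fl,yll} for dependent lifetimes. The shortest earlier proof we know is the standard one from that setting. If each worker is independently unfinished at time $t$ with probability $q$, and batch $i$ has $N_i$ workers, the job compute time $T$ satisfies
\begin{equation}
\Pr\{T\le t\}=\prod_i\bigl(1-q^{N_i}\bigr).
\label{eq:product}
\end{equation}
One checks that $\log(1-q^x)$ is concave in $x$, applies Jensen's inequality or a discrete counterpart, and integrates over $t$.

In this paper, we replace that calculation by an observation: \emph{of two groups of workers running the same batch, the slower group is wasted and can be given away}. Our contributions are the following.

First, we turn this observation into a complete proof, using one swap of two equally large groups of workers. The route through \eqref{eq:product} is already short, and the saving is in what the proof needs. Independence, the product formula, the concavity check and Jensen's inequality all disappear. The only estimate left is that an extra worker cannot delay a batch. The same few lines therefore cover all exchangeable service times. Balancing by unit transfers goes back to Muirhead (see \cite{moa}), and interchange arguments are a standard tool for stochastic comparisons \cite{sy}. Our contribution is the particular coupling in Lemma~\ref{lem:move}, which we have not seen elsewhere.

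Second, for completeness, we treat overlapping batches with i.i.d.\ service times. In \cite[Sec.~IV]{bs20}, this comparison is stated for a structured class of schemes and carried out for three schemes with six workers. We prove it for all schemes with the given batch size. The additional ingredient is not new. It is a case of Finner's inequality \cite{finner}, whose short proof we include. Cutler and Radcliffe \cite[Cor.~11]{cr} obtained the corresponding bound for dominating sets of regular graphs from Shearer's lemma.

Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:non} contains the whole proof of the main theorem. Sec.~\ref{sec:over} deals with overlapping batches, and Sec.~\ref{sec:conc} concludes. The Appendix proves the supplementary results, none of which is used for the main theorem. We keep the batch size fixed and do not revisit the choice of redundancy level studied in \cite[Sec.~V]{bs20}.

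\section{System Model}\label{sec:model}

\subsection{System Architecture and Task Batching Schemes}
There are $N$ workers, all starting at time $0$. Each hosts one batch of tasks and reports to the master once, when it has finished that batch.

\subsubsection{Non-overlapping Batches}
The job is divided into $B\le N$ disjoint batches of equal size. Batch $i$ has $N_i\ge1$ hosts, where $N_1+\dots+N_B=N$. The assignment $(N_1,\dots,N_B)$ is \emph{balanced} if no two entries differ by more than one. When $B$ divides $N$, as in \cite{bs20}, this means that every $N_i$ equals $N/B$.

\subsubsection{Overlapping Batches}
Here $B$ divides $N$, the job has $N$ tasks, and each worker hosts an arbitrary set of $s=N/B$ of them. The job is complete once every task has a finished host.

\subsection{Service Time Model}
Worker $w$ finishes at a random time $X_w\in[0,\infty)$. We assume that $(X_1,\dots,X_N)$ is \emph{exchangeable}, that is, permuting the workers does not change its law. This includes i.i.d.\ service times with any distribution, and hence all the cases in \cite{bs20}. It also includes models in which \eqref{eq:product} fails, such as a uniformly random set of exactly $k$ stragglers. Averages are allowed to be infinite.

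\section{Compute Time with Non-overlapping Batches}\label{sec:non}

The compute time $T_i$ of batch $i$ is the smallest service time among its hosts, and the job compute time is
\[
T=\max(T_1,\dots,T_B).
\]
By exchangeability, the law of $T$ depends only on the multiset of the numbers $N_i$. All balanced assignments therefore give the same law, and we write $\Tb$ for the compute time of any one of them. We use $\wedge$ for minimum and $\vee$ for maximum.

\begin{definition}
For nonnegative random variables, $S'\lest S$ means that $\Pr\{S'>t\}\le\Pr\{S>t\}$ for all $t$. This is the \textbf{usual stochastic order}, and it implies $\E[S']\le\E[S]$.
\end{definition}

\begin{lemma}\label{lem:move}
Let the service times be exchangeable and let $N_1\ge N_2+2$. If $T'$ is the job compute time after one worker is moved from batch $1$ to batch $2$, then $T'\lest T$.
\end{lemma}

\begin{proof}
Split the hosts of batch $1$ into three nonempty groups: $N_2$ workers, $N_1-N_2-1$ workers, and the worker to be moved. Let $U$, $Y$ and $Z$ be their respective smallest service times. With $V=T_2$ and $R=\max(0,T_3,\dots,T_B)$,
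\begin{align*}
T&=\max(U\wedge Y\wedge Z,\;V,\;R),\\
T'&=\max(U\wedge Y,\;V\wedge Z,\;R).
\end{align*}
Batch $1$ has no use for the later of $Y$ and $Z$. Giving it to batch $2$ produces
\begin{equation}
T^*=\max\bigl(U\wedge Y\wedge Z,\;V\wedge(Y\vee Z),\;R\bigr)\le T.
\label{eq:star}
\end{equation}
If $Y\le Z$, then $T^*$ is $T'$. If $Y>Z$, then $T^*$ is $T'$ with $U$ and $V$ interchanged. But $U$ and $V$ come from groups of the same size, and swapping these groups shows that $(U,V,Y,Z,R)$ and $(V,U,Y,Z,R)$ have the same law. The swap leaves the event $\{Y>Z\}$ unchanged, so $T^*$ has the law of $T'$.
\end{proof}

\begin{theorem}\label{thm:main}
With exchangeable service times, every assignment of $B$ non-overlapping batches to $N\ge B$ workers satisfies $\Tb\lest T$. In particular, $\E[\Tb]\le\E[T]$.
\end{theorem}

\begin{proof}
As long as $N_i\ge N_j+2$ for some $i$ and $j$, move a worker from batch $i$ to batch $j$ and apply Lemma~\ref{lem:move}. Each move lowers $\sum_k N_k^2$, so the process stops, and it stops at a balanced assignment.
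\end{proof}

This completes the proof of the main theorem. We now record how it gives the statements of \cite[Sec.~III]{bs20}.

\subsection{Exponential, Shifted-Exponential and Pareto Distributions}
Taking i.i.d.\ service times with these three distributions in Theorem~\ref{thm:main} gives Theorem~1, Corollary~1 and Theorem~2 of \cite{bs20}, respectively. No property of the distributions has to be checked. The coupling also shows that the optimum is strict.

\begin{corollary}\label{cor:strict}
If the service times are i.i.d.\ and not almost surely constant, and $\E[\Tb]<\infty$, then $\E[\Tb]<\E[T]$ for every unbalanced assignment.
\end{corollary}

The average $\E[\Tb]$ is always finite in the exponential and shifted-exponential cases. For a Pareto distribution with shape $\alpha$, the time $T_i$ is Pareto with shape $N_i\alpha$, so the condition is $\alpha\lfloor N/B\rfloor>1$.

\subsection{Comparison of Two Assignments}
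Lemma~\ref{lem:move} also orders assignments that are not balanced.

\begin{definition}
For two vectors $\mathbf a$ and $\mathbf b$ with the same length and sum, $\mathbf a$ \textbf{majorizes} $\mathbf b$ if, for every $m$, the $m$ largest entries of $\mathbf a$ sum to at least as much as the $m$ largest entries of $\mathbf b$.
\end{definition}

\begin{corollary}\label{cor:maj}
With exchangeable service times, if the assignment $\mathbf a$ majorizes the assignment $\mathbf b$, then their job compute times satisfy $T(\mathbf b)\lest T(\mathbf a)$.
\end{corollary}

This gives \cite[Lemma~1]{bs20} in the model of that paper, where a batch compute time is a minimum of i.i.d.\ service times. That lemma can also be read as a statement about abstract independent batch compute times that need not be minima. A standard one-line identity, recalled after the proof of Corollary~\ref{cor:maj}, covers this reading.

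\section{Compute Time with Overlapping Batches}\label{sec:over}

Let $H_j$ be the set of workers hosting task $j$. The job compute time of an overlapping scheme is
\[
T_{\mathrm{ov}}=\max_{1\le j\le N}\ \min_{w\in H_j}X_w,
\]
where a minimum over the empty set is infinite. In this section we do use independence. The following bound is a special case of Finner's inequality \cite{finner}. We use the convention $0^0=1$.

\begin{lemma}\label{lem:cover}
Consider finitely many workers and tasks. Suppose that each worker hosts at most $s$ tasks and is late with probability $q$, independently of the others, and that task $j$ has $d_j$ hosts. Then the probability that every task has a host who is not late is at most $\prod_j(1-q^{d_j})^{1/s}$.
\end{lemma}

By \eqref{eq:product}, this bound is a power of the completion probability of a non-overlapping system. Theorem~\ref{thm:main} therefore applies to it.

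\begin{theorem}\label{thm:over}
Let $B$ divide $N$, let each of $N$ workers host $N/B$ of the $N$ tasks, and let the service times be i.i.d. Then $\Tb\lest T_{\mathrm{ov}}$. If, in addition, the service times are not almost surely constant and $\E[\Tb]<\infty$, then $\E[\Tb]<\E[T_{\mathrm{ov}}]$ unless the scheme is itself a balanced assignment of non-overlapping batches.
\end{theorem}

A master that receives only aggregated results may have to wait beyond $T_{\mathrm{ov}}$, for instance until it has a set of disjoint batches that cover the job. This can only delay an overlapping scheme, so the comparison remains valid.

\section{Conclusion}\label{sec:conc}
For non-overlapping batches, the optimality of balanced replication follows from the symmetry of the workers alone. A batch with a surplus can give away the slower part of that surplus at no cost, and one swap shows that the outcome has the law of a fixed, more balanced assignment. Our comparison with overlapping batches needs i.i.d.\ service times, and we do not know whether it holds for all exchangeable ones.

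\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Corollary \ref{cor:strict}}
Fix $t$ such that $q=\Pr\{X_1>t\}$ lies in $(0,1)$. In Lemma~\ref{lem:move}, with positive probability the workers unfinished at time $t$ are exactly the original hosts of batch $2$. On this event, \eqref{eq:star} gives $T^*\le t<T$. Each move thus strictly increases the probability of finishing by time $t$, and every unbalanced assignment satisfies
\begin{equation}
\Pr\{T\le t\}<\Pr\{\Tb\le t\}.
\label{eq:strict}
\end{equation}
Since $X_1$ is not almost surely constant, such $t$ fill an interval of positive length. Integrating the tail probabilities and using Theorem~\ref{thm:main} for the other $t$ gives the claim. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:maj}}
This is the usual transfer argument \cite{moa}. Sort both vectors in nonincreasing order, so that
\begin{equation}
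\sum_{k\le m}(a_k-b_k)\ge0\quad\text{for all }m,
\label{eq:prefix}
\end{equation}
with equality for $m=B$. Below we use only \eqref{eq:prefix} and the ordering of $\mathbf b$. If $\mathbf a\ne\mathbf b$, let $j$ be the first index with $a_j<b_j$. By \eqref{eq:prefix}, some $i<j$ has $a_i>b_i$. Then $a_i>b_i\ge b_j>a_j$, so Lemma~\ref{lem:move} applies to a move from batch $i$ to batch $j$. The move lowers by one the sums in \eqref{eq:prefix} with $i\le m<j$, each of which was at least $a_i-b_i\ge1$. It therefore preserves \eqref{eq:prefix}, and it lowers $\sum_k|a_k-b_k|$ by two. Repeating it leads to $\mathbf b$. \hfill$\square$

For the abstract reading of \cite[Lemma~1]{bs20}, suppose that the batch compute times are independent, and that for each $t$ the probability $f(n)$ that a batch with $n$ hosts is finished by time $t$ is nondecreasing and concave in $n$. For integers $a\ge b+2$,
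\begin{multline*}
f(a-1)f(b+1)-f(a)f(b)\\
=f(a-1)\bigl[f(b+1)-f(b)\bigr]\\
-f(b)\bigl[f(a)-f(a-1)\bigr]\ge0.
\end{multline*}
Hence none of the moves above decreases $\Pr\{T\le t\}=\prod_k f(a_k)$, and the same conclusion holds.

\subsection{Proof of Lemma \ref{lem:cover}}
We follow the induction behind Finner's inequality, here on the number of workers. Let $P$ be the probability in question. With no workers, $P$ and the bound are both $1$ if there are no tasks, and both $0$ otherwise.

Now choose a worker $w$, with task set $A$. For $j\in A$, let $\xi_j=1-q^{d_j-1}$ if $w$ is late and $\xi_j=1$ otherwise, so that $\E[\xi_j]=1-q^{d_j}$. If $w$ is late, delete $w$ from the system. If not, delete $w$ and the tasks in $A$. The induction hypothesis, applied in both cases, gives
\[
P\le\E\Bigl[\prod_{j\in A}\xi_j^{1/s}\Bigr]\prod_{j\notin A}\bigl(1-q^{d_j}\bigr)^{1/s}.
\]
H\"older's inequality for $s$ factors, of which $s-|A|$ are the constant $1$, states that
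\begin{equation}
\E\Bigl[\prod_{j\in A}\xi_j^{1/s}\Bigr]\le\prod_{j\in A}\E[\xi_j]^{1/s}.
\label{eq:holder}
\end{equation}
This completes the induction. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:over}}
Put $s=N/B$ and $d_j=|H_j|$, so that $\sum_jd_j=Ns$. We may assume that every $d_j\ge1$, since otherwise $T_{\mathrm{ov}}=\infty$. Fix $t$, call worker $w$ late if $X_w>t$, and let $q=\Pr\{X_1>t\}$. Then
\begin{align}
\Pr\{T_{\mathrm{ov}}\le t\}&\le\prod_{j=1}^N\bigl(1-q^{d_j}\bigr)^{1/s}\label{eq:first}\\
&\le(1-q^s)^{N/s}=\Pr\{\Tb\le t\}.\label{eq:second}
\end{align}
Inequality \eqref{eq:first} is Lemma~\ref{lem:cover}. Inequality \eqref{eq:second} is Theorem~\ref{thm:main} for $N$ batches and $Ns$ i.i.d.\ workers, written out with \eqref{eq:product}. This proves $\Tb\lest T_{\mathrm{ov}}$.

For strictness, let $0<q<1$, and suppose that the scheme is not a balanced assignment of non-overlapping batches. If some $d_j\ne s$, then \eqref{eq:second} is strict by \eqref{eq:strict}. So let every $d_j$ equal $s$. Some two tasks $i$ and $j$ have a common host $w$ and satisfy $H_i\ne H_j$. Otherwise, workers sharing a task would hold identical batches, and the scheme would be balanced and non-overlapping. Choose $v\in H_i\setminus H_j$. Since $v\ne w$, we have $s\ge2$.

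Run the induction of Lemma~\ref{lem:cover} starting with $v$, and in the case that $v$ is late, continue with $w$. At that step every task still has a host, so all factors of the bound are positive. The variables $\xi_i$ and $\xi_j$ both equal $1$ when $w$ is not late. When $w$ is late, they take the different values $1-q^{s-2}$ and $1-q^{s-1}$. They are thus not proportional, so \eqref{eq:holder} is strict at that step. Since $v$ is late with positive probability, \eqref{eq:first} is strict.

In both cases, $\Pr\{T_{\mathrm{ov}}\le t\}<\Pr\{\Tb\le t\}$ whenever $0<q<1$. Integration over $t$, as in the proof of Corollary~\ref{cor:strict}, finishes the proof. \hfill$\square$

\end{document}
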